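# Recovering Density Trees with Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering with Gaussian affinities assigns to points $x_1,\dots,x_n\in\mathbb R^p$ the solution path
$$u(\gamma)=\operatorname*{arg\,min}_{u_1,\dots,u_n}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\gamma\sum_{i<j}e^{-\|x_i-x_j\|^2/\sigma}\,\|u_i-u_j\|.$$
Let $p\ge2$ and let the points be sampled from a density $f$. We prove that the path recovers the cluster tree of every uniformly continuous $f$, in the sense of Hartigan, if and only if
$$(\log n)^{2/p-1}\ \ll\ \sigma n^{2/p}\ \ll\ 1.$$
The method is therefore consistent in every dimension $p\geq3$, where single linkage is not. In the plane no sequence of bandwidths works for all densities, but the kernel $e^{-\|x\|/\sigma}$ succeeds for all $p\ge2$. We also identify the value of $\gamma$ at which each level of $f$ appears. The proof combines continuum percolation with a local geometric inequality for the centroids.

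## 1 Introduction

A hierarchical clustering of a sample should describe the population from which the sample was drawn. The standard description of a density $f$ is its *cluster tree*, the nested family of connected components of the sets $\{f\ge\lambda\}$, $\lambda>0$.

For example, let $f$ be large on a ball and on a shell around the ball, and smaller but positive in between. At high levels the tree has two branches, and at the level of the gap they join. We would like a method that puts all sample points of the ball into one folder, and all sample points of the shell into another, before it merges the two. This requirement is called Hartigan consistency.

Hartigan (1981) showed that single linkage does not meet it when $p\ge2$. A dense region always contains a few unusually isolated points, and before they are attached, a chain has crossed the gap. Single linkage is only guaranteed to capture a positive fraction of each cluster (Penrose, 1995). Consistent procedures were later obtained by using a density estimate to discard points (Chaudhuri et al., 2014).

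### 1.1 Consistent Convex Hierarchical Clustering?

Convex clustering (Hocking et al., 2011; Chi and Lange, 2015) attaches a centroid $u_i$ to each point by minimizing
$$E_\gamma(u)=\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|,\tag{1.1}$$
where all norms are Euclidean. The minimizer $u(\gamma)$ is unique, and a *cluster* is a maximal set of indices with a common centroid.

Chi and Steinerberger (2019) proved that the path reproduces a prescribed tree if that tree is built into the affinities $w_{ij}$ at widely separated scales. They proposed that the Gaussian kernel works because it creates such a separation by itself. For a sample from a continuous density, however, no tree is prescribed and the pairwise distances do not fall into separated groups. Two questions arise: (i) which tree does the kernel make the path recover, and (ii) for which bandwidths?

### 1.2 Contributions

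We show that the path recovers the cluster tree of $f$, and we determine exactly the bandwidths for which it does so. This is done for all kernels $\exp(-\|x\|^\alpha/\sigma)$. There is no preprocessing and no pruning, and we assume nothing about the number or shape of the clusters.

Earlier guarantees have other targets. Tan and Witten (2015) and Rosen and Xu (2026) bound the error in estimating finitely many centers. Sun, Toh and Yuan (2021) give conditions for recovering one well-separated partition. Radchenko and Mukherjee (2017) find the population limit for unit affinities and the 1-norm, which is defined by a splitting rule of its own. With the Euclidean norm, unit affinities can fail to separate two disjoint balls (Dunlap and Mourrat, 2024).

The closest result is that of Dunlap and Mourrat (2022). They use the kernel with $\alpha=1$ to recover, in mean square, the components of the *support* of $f$. These components must be disjoint and suitably star-shaped, with $f$ bounded below on them. Their bandwidth is much larger than the typical spacing $n^{-1/p}$, as is usual for continuum limits of graph total variation (García Trillos and Slepčev, 2016). We obtain all levels of the tree, with exact fusion of every sample point, and we show that this forces the bandwidth to be *smaller* than the spacing.

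Several ideas in the proof come from elsewhere. That a percolation threshold governs a network with exponentially spread weights is the critical path heuristic of Ambegaokar, Halperin and Langer (1971). Our isoperimetric estimate is in the tradition of Benjamini and Mossel (2003) and Mathieu and Remy (2004), and it uses a cycle space argument as in Timár (2013). The radial test fields of Section 3 are those behind the monotonicity formula for networks (Allard and Almgren, 1976). The iteration in Section 4 follows De Giorgi (1957).

### 1.3 Outline

Section 2 states the results. Section 3 presents a geometric lemma and three estimates on cuts. Section 4 proves the lemma and the theorems, Section 5 gives two extensions, and Section 6 is a discussion. The estimates on cuts are proved in the Appendix.

## 2 Setup and Overview of Main Result

Throughout, $p\ge2$ and $x_1,\dots,x_n$ are independent with a uniformly continuous density $f$. Such a density is bounded and tends to zero at infinity. We write $[n]=\{1,\dots,n\}$ and $I(A)=\{i:x_i\in A\}$. An event holds *w.h.p.* if its probability tends to one. Constants $c,C>0$ may change from line to line, and never depend on $n$ or $\gamma$.

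### 2.1 Fusion Tree

Clusters can split as $\gamma$ grows (Hocking et al., 2011), so we must say which tree the path defines. Put $i$ and $j$ in the same *folder at height $\gamma$* if $u_i(\gamma')=u_j(\gamma')$ for all $\gamma'\ge\gamma$. These partitions are nested and form the *fusion tree*. If no cluster splits, this is the tree drawn by the path.

The fusion tree is *Hartigan consistent* for $f$ if the following holds for every $\lambda>0$ and all distinct connected components $A,A'$ of $\{f\ge\lambda\}$: w.h.p., $I(A)$ and $I(A')$ are contained in disjoint folders.

### 2.2 Kernel Affinities

Fix $\alpha>0$ and a deterministic sequence $\sigma=\sigma_n>0$, and let
$$w_{ij}=\exp\left(-\|x_i-x_j\|^\alpha/\sigma\right).$$
In the *rescaled* coordinates $y_i=n^{1/p}x_i$, the sample has local intensity $f$ and
$$w_{ij}=e^{-b\|y_i-y_j\|^\alpha},\qquad b=\frac1{\sigma n^{\alpha/p}}.$$
Let $\lambda_c\in(0,\infty)$ be the critical intensity for percolation of a Poisson process in $\mathbb R^p$ whose points are joined when their distance is at most one. At intensity $\lambda$, the critical joining distance is then $(\lambda_c/\lambda)^{1/p}$. Define
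$$H(\lambda)=(\lambda_c/\lambda)^{\alpha/p},\qquad \gamma_\lambda=n^{1/p}e^{bH(\lambda)}.$$

### 2.3 Main Result

**Theorem 1.** *The fusion tree is Hartigan consistent for every uniformly continuous density on $\mathbb R^p$ if and only if*
$$b\to\infty\qquad\text{and}\qquad b=o\big((\log n)^{1-\alpha/p}\big).\tag{W}$$
*If* (W) *fails, there are a smooth compactly supported density and distinct components $A,A'$ of one of its sets $\{f\ge\lambda\}$ with the following property. For infinitely many $n$, with probability at least $1/2$, every cluster on the path that contains $I(A)$ also meets $I(A')$.*

The positive half follows from a description of the path level by level.

**Theorem 2.** *Assume* (W) *and fix $\lambda>0$.*

(a) *If $K\subset\{f>\lambda\}$ is compact and connected, then w.h.p. $I(K)$ lies in a single cluster for every $\gamma\ge\gamma_\lambda$.*

(b) *If $K\subset\{0<f<\lambda\}$ is compact and $\varepsilon>0$, then w.h.p. $\|u_i(\gamma)-x_i\|\le\varepsilon$ for all $i\in I(K)$ and all $\gamma\le\gamma_\lambda$.*

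(c) *If $K,K'$ are as in* (a) *and lie in different components of $\{f\ge\lambda\}$, then w.h.p. $I(K)$ and $I(K')$ lie in different clusters at $\gamma=\gamma_\lambda$.*

In words, at $\gamma_\lambda$ each component above level $\lambda$ has collapsed to a point of its own, while the data below that level have hardly moved.

**Remarks**

1. Condition (W) can be met exactly when $\alpha<p$. In that case $\sigma=n^{-\alpha/p}/\log\log n$ works for every $f$.

2. The first half of (W) creates the separation of scales. Where $f\approx\lambda$, a macroscopic cut must sever about $n^{1-1/p}$ edges of critical length, at a cost of roughly $n/\gamma_\lambda$. The fidelity term has size $n$. When $b\to\infty$, different levels therefore collapse at widely different values of $\gamma$.

3. The second half of (W) is what single linkage lacks. The most isolated points of a dense region have rescaled distance of order $(\log n)^{1/p}$ from the others. Under (W) their affinities are still $n^{-o(1)}$, and the factor $n^{1/p}$ in $\gamma_\lambda$ pulls them in.

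4. Part (c) covers components with the same center of mass, such as the ball and the shell of Section 1.

## 3 A Geometric Lemma

For $S,S'\subset[n]$ put $w(S,S')=\sum_{i\in S,\,j\in S'}w_{ij}$ and $\operatorname{cut}(S)=w(S,S^c)$. For $\phi:[n]\to[0,\infty)$ we have the coarea formula
$$\operatorname{TV}(\phi):=\sum_{i<j}w_{ij}|\phi_i-\phi_j|=\int_0^\infty\operatorname{cut}(\{\phi>\tau\})\,d\tau.$$
The optimality conditions for (1.1) are
$$x_i-u_i=\gamma\sum_{j\neq i}w_{ij}z_{ij},\tag{3.1}$$
where $z_{ij}=-z_{ji}$, $\|z_{ij}\|\le1$, and $z_{ij}=(u_i-u_j)/\|u_i-u_j\|$ whenever $u_i\ne u_j$. Summing over a set $S$ gives
$$\sum_{i\in S}(x_i-u_i)=\gamma\sum_{i\in S,\,j\notin S}w_{ij}z_{ij}.\tag{3.2}$$
The centroids lie in the convex hull of the data, since projecting onto the hull cannot increase $E_\gamma$.

The geometric lemma views the centroids from a point $a$. It turns the vector problem into a scalar inequality that can be localized by a cutoff $\psi$. It holds for arbitrary data and nonnegative symmetric affinities.

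**Lemma 1.** *Let $\eta,g:[0,\infty)\to[0,1]$ be continuous and piecewise $C^1$, vanish at $0$, and satisfy $0\le g'(t)\le\min\{\eta'(t),\eta(t)/t\}$. Let $a\in\mathbb R^p$ and $\psi:[n]\to[0,1]$. Write $t_i=\|u_i(\gamma)-a\|$, $\eta_i=\eta(t_i)$ and $g_i=g(t_i)$. Then*
$$\gamma\operatorname{TV}(\psi g)\le\sum_i\psi_i\eta_i\big(\|x_i-a\|-t_i\big)+2\gamma\sum_i\eta_i\sum_jw_{ij}(\psi_i-\psi_j)_+.$$

One admissible choice is the *ramp of width $\delta$*, namely $\eta=g=\min\{t/\delta,1\}$. We call the ramp *narrow* if $\delta$ is smaller than every nonzero $t_i$. In that case $\eta_i=g_i=\mathbf 1\{u_i\ne a\}$. With a narrow ramp and $\psi\equiv1$, we see that every cluster $F$ satisfies
$$\gamma\operatorname{cut}(F)\le\sum_i\|x_i-u_i\|.\tag{3.3}$$

To use Lemma 1 we need a lower bound on its left side and an upper bound on its last term. Set
$$\theta=\frac1{4p},\qquad q=1+2\theta,\qquad V_Q(S)=\frac1n\min\big\{|I(Q)\cap S|,\ |I(Q)\setminus S|\big\}.$$

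**Lemma 2.** *Assume* (W), *and let $f>\lambda$ on a closed cube $Q$. Then w.h.p., for all $S\subset[n]$,*
$$\gamma_\lambda\operatorname{cut}(S)\ge n\,V_Q(S)^{1/q}.$$

**Lemma 3.** *Assume $b\to\infty$ and $b=o(\log n)$, and let $f<\lambda$ on a compact set $K$. Then w.h.p. there are points $\hat x_1,\dots,\hat x_n$ with $\|\hat x_i-x_i\|\le n^{-1/(2p)}$ such that, for all $U\subset I(K)$,*
$$\gamma_\lambda\sum_{i\in U}\sum_jw_{ij}\|\hat x_i-\hat x_j\|\le n\,(|U|/n)^{(1+\theta)/q}.$$

The same scale $\gamma_\lambda$ appears in both lemmas, and the second has the larger exponent. These two facts drive the proof of Theorem 2. For the negative half of Theorem 1 we need a cruder bound, valid for any $b$.

**Lemma 4.** *Let $f\ge\lambda>0$ on a cube containing disjoint balls $B,B'$ of radius $\rho$. There are $L_0,c,C$, depending only on $p$ and $\lambda$, with the following property. If $L_0\le L=o(n^{1/p})$, then w.h.p. every $S$ that contains $I(B)$ and misses $I(B')$ satisfies*
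$$\operatorname{cut}(S)\ge c\rho^{p-1}n^{1-1/p}L^{p+1}e^{-b(CL)^\alpha}.$$

## 4 Proofs

### 4.1 Geometric Lemma

Let $\Phi(v)=\eta(\|v-a\|)(v-a)/\|v-a\|$, with $\Phi(a)=0$. We first show that
$$\langle z_{ij},\Phi(u_i)-\Phi(u_j)\rangle\ge|g_i-g_j|.\tag{4.1}$$
We may assume $u_i\ne u_j$. Put $v(s)=u_j+sz_{ij}$ and $t(s)=\|v(s)-a\|$. Then $\langle z_{ij},\Phi(v(s))\rangle=\eta(t)\dot t$, and $\ddot t=(1-\dot t^2)/t$ where $t>0$. Apart from finitely many $s$,
$$\frac d{ds}\big(\eta(t)\dot t\big)=\eta'(t)\dot t^2+\frac{\eta(t)}t(1-\dot t^2)\ge g'(t)\ge\Big|\frac d{ds}g(t)\Big|.$$
Integration gives (4.1).

Now pair (3.1) with $\psi_i\Phi(u_i)$ and sum over $i$:
$$\sum_i\psi_i\langle x_i-u_i,\Phi(u_i)\rangle=\gamma\sum_{i<j}w_{ij}\langle z_{ij},\psi_i\Phi(u_i)-\psi_j\Phi(u_j)\rangle.$$
On the left, $\langle x_i-u_i,\Phi(u_i)\rangle\le\eta_i(\|x_i-a\|-t_i)$. On the right, label each pair so that $\psi_i\ge\psi_j$. By (4.1) and $g\le\eta$, its inner product is at least
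$$\psi_j|g_i-g_j|-(\psi_i-\psi_j)\eta_i\ \ge\ |\psi_ig_i-\psi_jg_j|-2(\psi_i-\psi_j)\eta_i.\qquad\square$$

### 4.2 The Solution Path

**Outline.** The proof of Theorem 2 has five steps.

1. We derive a recursion for the number of exceptional points in a shrinking sequence of balls. If there are few of them in the largest ball, there are none in the smallest.
2. Below level $\lambda$, we apply this to the points that have moved.
3. Above level $\lambda$, we show that most points share a centroid.
4. We apply the recursion to the remaining points.
5. We show that different components share a centroid with negligible probability.

*Proof of Theorem 2.* Throughout, $n$ is large. Since $b=o(\log n)$, we have $\gamma_\lambda\le n$.

**Step 1: the recursion.** Fix a location $x_0$ with $0<f(x_0)\ne\lambda$, and put $\Delta=|H(\lambda)-H(f(x_0))|$. Choose $\lambda_-<f(x_0)<\lambda_+$ with
$$\lambda_+\le\tfrac32\lambda_-,\qquad H(\lambda_-)-H(\lambda_+)\le\theta\Delta/8.$$
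Write $\gamma_\pm=\gamma_{\lambda_\pm}$ and $\kappa=\gamma_-/\gamma_+$, so that $1\le\kappa\le e^{\theta\Delta b/8}$.

Let $\rho\le1/5$ be any number so small that $\lambda_-<f<\lambda_+$ on $Q=x_0+[-6\rho,6\rho]^p$. W.h.p., $|I(Q)|\ge cn$, and fewer than half of these points lie within $3\rho$ of $x_0$. We work on this event and on the events of Lemma 2 for $(Q,\lambda_-)$ and Lemma 3 for $(Q,\lambda_+)$. None of them depends on $\gamma$.

For $k\ge0$ define
$$\rho_k=\rho(1+2^{-k}),\qquad I_k=\{i:\|\hat x_i-x_0\|<\rho_k\},\qquad \psi_i=\min\Big\{1,\frac{(\rho_k-\|\hat x_i-x_0\|)_+}{\rho_k-\rho_{k+1}}\Big\}.$$
The cutoff $\psi$ equals one on $I_{k+1}$, vanishes off $I_k$, and satisfies $|\psi_i-\psi_j|\le C2^k\|\hat x_i-\hat x_j\|$. Every $I_k$ contains all points within $\rho/2$ of $x_0$, and only points within $3\rho$ of $x_0$.

Let $U_k\subset I_k$ be sets and put $Y_k=|U_k|/n$. Suppose that $a,\eta,g$ are chosen so that $\eta_i=0$ on $I_k\setminus U_k$ and $g_i\ge g_*>0$ on $U_{k+1}$. For $0<\tau<g_*$, the set $\{\psi g>\tau\}$ lies between $U_{k+1}$ and $I_k$, so it has $V_Q\geq Y_{k+1}$. Lemmas 1–3 and the coarea formula give
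$$\frac\gamma{\gamma_-}\,g_*Y_{k+1}^{1/q}\le\frac1n\sum_i\psi_i\eta_i\big(\|x_i-a\|-t_i\big)+C2^k\frac\gamma{\gamma_+}Y_k^{(1+\theta)/q}.\tag{4.2}$$

In both applications we shall deduce, with $C$ independent of $k$, that
$$Y_1\le Ce^{-b\Delta/2},\qquad Y_{k+1}^{1/q}\le C4^k\kappa\,Y_k^{(1+\theta)/q}\quad(k\ge1).\tag{4.3}$$
Since $q\le2$, this implies $Y_{k+1}\le C16^k\kappa^2Y_k^{1+\theta}$. Moreover $\kappa^2Y_1^\theta\le Ce^{-\theta\Delta b/4}\to0$. For large $n$, induction now gives $Y_k\le16^{-(k-1)/\theta}Y_1$. As $nY_k$ is an integer, **(4.3) implies that some $U_k$ is empty.**

**Step 2: proof of (b).** Let $f(x_0)<\lambda$ and $0<\gamma\le\gamma_\lambda$, so that $\gamma/\gamma_+\le e^{-b\Delta/2}$. Take
$$a=x_0,\qquad\tau_k=\rho(5-2^{-k}),\qquad U_k=\{i\in I_k:t_i>\tau_k\}.$$
Let $\eta$ rise linearly from $0$ at $\tau_k$ to $1$ at $\tau_{k+1}$ and be constant elsewhere. Let $g=(\tau_{k+1}-\tau_k)\eta^2/2$. On the interval where $\eta$ rises we have $g'=\eta$, $t\le1$ and $\eta'\ge1$. So the pair is admissible, with $g_*=\rho2^{-k-2}$.

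Every nonzero term of the sum in (4.2) has $\|x_i-a\|-t_i\le3\rho-4\rho$. The first term on the right of (4.2) is therefore at most $-\rho Y_{k+1}$. For $k=0$ this gives $\rho Y_1\le C\gamma/\gamma_+$, which is the first half of (4.3). Discarding that term gives the second half.

Hence $\|u_i-x_0\|\le5\rho$, and so $\|u_i-x_i\|\le6\rho$, whenever $\|x_i-x_0\|<\rho/2$. Part (b) follows by covering $K$ with finitely many such balls with $6\rho\le\varepsilon$.

**Step 3: a dominant centroid.** Let $f(x_0)>\lambda$ and $\gamma=\Gamma\gamma_\lambda$ with $\Gamma\ge1$. Now $\gamma_-/\gamma_\lambda\le e^{-b\Delta/2}$.

We first remove the influence of the tails of $f$. Choose $R$ so that $Q\subset\{\|x\|<R\}$ and $f<\lambda$ on $\{\|x\|\ge R\}$. Apply Lemma 3 to the annulus $\{R\le\|x\|\le R+3\}$, and call the resulting points $\check x_i$. Put $\chi_i=\min\{1,(R+2-\|\check x_i\|)_+\}$. Then $\chi=1$ on $I(Q)$, and
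$$\sum_{i,j}w_{ij}(\chi_i-\chi_j)_+\le\frac n{\gamma_\lambda}+n^2e^{-2^{-\alpha}/\sigma}\le\frac{2n}{\gamma_\lambda}.$$
Here the first term accounts for $x_i$ in the annulus. The second accounts for $\|x_i\|<R$, where only partners at distance at least $1/2$ contribute.

Lemma 1 with cutoff $\chi$, center $0$ and a narrow ramp gives
$$\sum_i\chi_i\|u_i\|\le(R+3)n+4\Gamma n\le C\Gamma n.\tag{4.4}$$
Apply Lemma 1 again, with cutoff $\chi$, any center $a$ and a ramp of any width $\delta$. Since $\|x_i-a\|-t_i\le\|x_i\|+\|u_i\|$, we obtain $\gamma\operatorname{TV}(\chi g)\le C\Gamma n$. The coarea formula, Lemma 2 and $V_Q\le V_Q^{1/q}$ then give
$$\int_0^1V_Q\big(\{i:\|u_i-a\|>\tau\delta\}\big)\,d\tau\le C\frac{\gamma_-}{\gamma_\lambda}\le Ce^{-b\Delta/2}\qquad\text{for all }a,\delta.\tag{4.5}$$

Let $m=|I(Q)|$. Among closed balls that contain $u_i$ for at least $m/(2\cdot9^p)$ indices $i\in I(Q)$, choose one of least radius $\delta_0$, and let $a$ be its center.

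Suppose $\delta_0>0$. The ball of radius $2\delta_0$ about $a$ is covered by $9^p$ balls of radius $\delta_0/2$, so it contains fewer than $m/2$ of these centroids. With $\delta=2\delta_0$, the integrand in (4.5) is then at least $m/(2\cdot9^pn)\ge c$ for $1/2<\tau<1$. This is impossible for large $n$.

Thus $\delta_0=0$, and at least $cn$ indices in $I(Q)$ have centroid exactly $a$. By (4.4), $\|a\|\le C\Gamma$. By (4.5) with small $\delta$,
$$|\{i\in I(Q):u_i\ne a\}|\le Cne^{-b\Delta/2}.\tag{4.6}$$

**Step 4: proof of (a).** Keep this $a$, put $U_k=\{i\in I_k:u_i\ne a\}$, and use a narrow ramp, so that $g_*=1$. The first half of (4.3) follows from (4.6). The first term on the right of (4.2) is at most $C\Gamma Y_k$, and $\gamma/\gamma_-\ge\Gamma$. Since $Y_k\le Y_k^{(1+\theta)/q}$, the second half of (4.3) follows.

So w.h.p., for all $\gamma\ge\gamma_\lambda$, the points within $\rho/2$ of $x_0$ share a centroid. Cover $K$ by finitely many such open balls centered in $K$. Their intersection graph is connected, and w.h.p. every nonempty pairwise intersection contains a sample point. This proves (a).

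**Step 5: proof of (c).** Let $\gamma=\gamma_\lambda$. Distinct components of a compact set are separated by a relatively open and closed subset. So $\{f\ge\lambda\}=K_1\cup K_2$ with disjoint compact sets $K_1\supset K$ and $K_2\supset K'$.

Write $d(x)=\operatorname{dist}(x,K_1)$. Choose $\delta>0$ so that $d>7\delta$ on $K_2$ and $f>0$ on $\{d\le6\delta\}$. Choose closed balls $B,B'\subset\{f>\lambda\}$ of radius $2\rho\le\delta$, centered in $K$ and $K'$ respectively. Put $\omega=e^{-\rho^\alpha/\sigma}$, which decays faster than any power of $n$.

For $k\ne l$, let $\mathcal E_{kl}$ be the set of data configurations such that:

- $x_k$ and $x_l$ are within $\rho$ of the centers of $B$ and $B'$, respectively;
- all indices in $J=I(B\cup B')$ have the same centroid;
- $\|u_i-x_i\|\le\delta/2$ whenever $\delta\le d(x_i)\le6\delta$.

By (a), applied to $K\cup B$ and $K'\cup B'$, and by (b), it suffices to show that $\sum_{k,l}\mathbb P(\mathcal E_{kl})\to0$.

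Suppose $x,\tilde x\in\mathcal E_{kl}$ differ only in that $\tilde x_k=x_k+v$ and $\tilde x_l=x_l-v$. We claim that
$$\|v\|\le n^C\omega.\tag{4.7}$$

Both minimizers $u,\tilde u$ lie in the subspace of configurations that are constant on $J$. On this subspace the two fidelity terms differ by a constant. The penalties differ only through pairs joining $k$ or $l$ to $J^c$, whose affinities are at most $\omega$. The difference of the two energies is thus $3\gamma n\omega$-Lipschitz there, and strong convexity gives
$$\|u-\tilde u\|\le3\gamma n\omega.\tag{4.8}$$

Next we find a set $S$ that separates $k$ from $l$ and for which (3.2) is stable. Let $a$ be the centroid of $J$ for the data $x$, and put $t_i=\|u_i-a\|$. A point with $\delta\le d(x_i)\le6\delta$ and $t_i\le\delta/2$ lies within $\delta$ of $a$. Hence, for $d_0=\delta$ or for $d_0=5\delta$, no point has both $t_i\le\delta/2$ and $d(x_i)\in[d_0,d_0+\delta]$. By the pigeonhole principle, some interval $(\tau,\tau+\delta/(2n+2))\subset(0,\delta/2)$ contains no $t_i$. Let
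$$S=\{i:t_i\le\tau,\ d(x_i)<d_0\}.$$
This set contains $I(B)$ and misses $I(B')$. For $i\in S$ and $j\notin S$, either $\|x_i-x_j\|\ge\delta$ or $\|u_i-u_j\|\ge\delta/(2n+2)$.

Consider such a pair. If it involves $k$ or $l$, or if $\|x_i-x_j\|\ge\delta$, its affinity is at most $\omega$ for both data sets. Otherwise its affinity is the same for both, and $\|z_{ij}-\tilde z_{ij}\|\le Cn\|u-\tilde u\|$. Subtracting the two instances of (3.2) gives
$$v=\sum_{i\in S}(\tilde u_i-u_i)+\gamma\sum_{i\in S,\,j\notin S}(\tilde w_{ij}\tilde z_{ij}-w_{ij}z_{ij}).$$
Now (4.7) follows from (4.8).

Thus, once $x_k+x_l$ and the other points are fixed, $\mathcal E_{kl}$ confines $x_k$ to a set of diameter at most $n^C\omega$. The density is bounded and $x_k+x_l$ ranges over a bounded set. Fubini's theorem gives $\mathbb P(\mathcal E_{kl})\le C(n^C\omega)^p=o(n^{-2})$. $\square$

### 4.3 Main Theorem

**Sufficiency.** Let $A,A'$ be distinct components of $\{f\ge\lambda\}$. For some $0<\lambda'<\lambda$ they lie in distinct components of $\{f\ge\lambda'\}$, because a decreasing intersection of compact connected sets is connected. By Theorem 2(a) and (c), w.h.p. $I(A)$ and $I(A')$ lie in disjoint folders at height $\gamma_{\lambda'}$.

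**Necessity.** Call a cluster $F$ on the path *separating* if it contains $I(A)$ and misses $I(A')$. If these two nonempty sets lie in disjoint folders, a separating cluster exists. So it suffices to prove the last assertion of Theorem 1.

For $\rho\le1/(8\sqrt p)$, let $f_\rho$ be a smooth radial density that attains its maximum exactly on the two sets
$$A'=\{\|x\|\le\rho\},\qquad A=\{2\rho\le\|x\|\le1\}.$$
We also require that it is at least half its maximum between them, and that it vanishes for $\|x\|\ge1+\rho$. Lemma 4 applies to the cube inscribed in the unit ball, with $A'$ and a ball of radius $\rho$ in $A$. Its constants can be taken independent of $\rho$.

If (W) fails, one of the following cases holds along a subsequence.

*Case 1: $b\ge c_0(\log n)^{1-\alpha/p}$ for some $c_0>0$.* Fix $\rho$, and dilate $f_\rho$, together with $A$ and $A'$, so that its maximum $M$ is small. Define $\Lambda$ by $Mv_p(2\Lambda)^p=\frac14\log n$, where $v_p$ is the volume of the unit ball. If $M$ is small enough, then $b\Lambda^\alpha\ge6\log n$.

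W.h.p., any fixed ball in $A$ contains a sample point with no other within rescaled distance $\Lambda$. To see this, enclose the sample between nested Poisson processes of intensities $nf/2$ and $3nf/2$, as in the Appendix. Pack the ball with $cn/\log n$ disjoint balls of rescaled radius $2\Lambda$. Each of them, independently and with probability at least $n^{-1/2}$, contains exactly one point of the larger process, this point belonging to the smaller process and lying within $\Lambda$ of the center.

Take two such isolated points, in two fixed balls at positive distance from each other. If $F$ is a separating cluster, one of the two is at distance at least $c$ from the centroid of $F$. By (3.1),
$$c\le\gamma ne^{-b\Lambda^\alpha}.$$
On the other hand, (3.3) and Lemma 4 with $L=L_0$ give $\gamma e^{-Cb}\le Cn$. Since $\Lambda\to\infty$, the two bounds imply $n^3\le e^{b\Lambda^\alpha/2}\le Cn^2$. So w.h.p. no separating cluster exists.

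*Case 2: $b$ is bounded.* Pass to a further subsequence along which either $\sigma\to0$ or $\sigma$ is bounded below. Put $M_n=n^{1-1/p}b^{-(p+1)/\alpha}$ in the first case and $M_n=n^2$ in the second. Take $f=f_\rho$ with $\rho$ small. The constants below do not depend on $\rho$.

Let $P$ index the points with positive first coordinate. Then
$$\mathbb E\operatorname{cut}(P)\le Cn^2\min\Big\{1,\int\|z\|e^{-\|z\|^\alpha/\sigma}dz\Big\}\le CM_n.$$
So $\operatorname{cut}(P)\le CM_n$ with probability at least $3/4$. All other events used below hold w.h.p., by the law of large numbers or by Lemma 4.

Let $F$ be a separating cluster with centroid $a$. At most $C\rho n$ points lie outside $A$, all centroids are bounded, and $\sum_iu_i=\sum_ix_i=o(n)$. Hence $\|a\|\le C\rho$ and $\sum_i\|u_i\|\le C\rho n$. Since $\|\sum_{i\in P}x_i\|\ge cn$, applying (3.2) to $P$ gives, for small $\rho$,
$$\gamma\ge cn/M_n.\tag{4.9}$$

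Let $S=I(\{\|x\|<2\rho\})\setminus F$ and $O=(S\cup F)^c$. Since $S\supset I(A')$, we have $c\rho^pn\le|S|\le C\rho^pn$. Lemma 1 with a narrow ramp and $\psi=\mathbf 1_{S\cup F}$ gives
$$\gamma\operatorname{cut}(S)\le C\rho|S|+2\gamma\,w(S,O).$$
The set $O$ has at most $C\rho n$ points, all outside the unit ball. Every point of $S$ is closer to each of the at least $cn$ sample points in $A\cap\{\|x\|\le1/2\}$ than to any point of $O$. For small $\rho$ it follows that $w(S,O)\le\operatorname{cut}(S)/4$, and therefore
$$\gamma\operatorname{cut}(S)\le C\rho^{p+1}n.\tag{4.10}$$

Finally, $\operatorname{cut}(S)\ge c\rho^pM_n$. If $\sigma$ is bounded below, this holds because all affinities are bounded below. If $\sigma\to0$, it follows from Lemma 4 with $L$ a sufficiently large constant multiple of $b^{-1/\alpha}$. Together with (4.9) and (4.10), this gives $c\rho^p\le C\rho^{p+1}$, which is false for small $\rho$. $\square$

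## 5 Extensions of the Main Theorem

**Sparse affinities.** Theorem 2 remains true if $w_{ij}$ is set to zero when $\|x_i-x_j\|>r_n$, provided $r_n(n/\log n)^{1/p}\to\infty$. Indeed, the proof of Lemma 2 uses only pairs at rescaled distance $O((\log n)^{1/p})$. The rest of the argument uses only upper bounds on $w_{ij}$, and the fact that $w_{ij}$ depends on $x_i$ and $x_j$ alone.

**A wider window.** If $o(n)$ exceptional points are allowed, the level sets are visible for more bandwidths. This includes the Gaussian kernel in the plane.

**Theorem 3.** *Let $p\ge2$ and $\alpha>0$. Suppose $b\to\infty$ and $b\le(\log n)^\beta$ for some $\beta<1$. Then at $\gamma=\gamma_\lambda$, parts* (a) *and* (b) *of Theorem 2 hold after $o(n)$ indices are removed from $I(K)$.*

*Proof.* The bound on $Y_1$ in Step 2 uses only Lemmas 1 and 3, and it gives (b).

For (a), repeat the proof of Lemma 2 with $\Lambda=\log\log n$. A cell now has no sample point within $\Lambda$ of its center with probability at most $e^{-c\Lambda^p}$. This is smaller than any power of $1/\log n$. So w.h.p. only $o(n)$ points lie within $C\log^2n$ of such a cell. Adding them to the mismatched points in that proof gives, uniformly in $S$,
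$$V_Q(S)\le o(1)+\gamma_\lambda\operatorname{cut}(S)/n$$
whenever $f>\lambda$ on $Q$. Step 3 then yields (4.5) and (4.6) with $o(1)$ in place of $Ce^{-b\Delta/2}$. Cubes with overlapping interiors share at least $cn$ points, so their dominant centroids agree. Covering $K$ by such cubes finishes the proof. $\square$

We do not claim part (c) in this wider range.

## 6 Discussion

The separation of scales that Chi and Steinerberger imposed on the affinities does arise from the kernel, but it appears in the costs of cuts rather than in the individual affinities. Percolation converts the density into a critical edge length, and the kernel converts that length into the scale $\gamma_\lambda$.

In terms of the bandwidth $h=\sigma^{1/\alpha}$, consistency requires $nh^p\to0$. Kernel density estimation requires $nh^p\to\infty$. So no bandwidth sequence that is suitable for estimating densities makes convex clustering consistent for all of their cluster trees.

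The window (W) is logarithmically narrow, and our results are asymptotic. They do not say how large $n$ must be in practice. The negative results concern deterministic bandwidths that must work for all densities, and they leave open bandwidths that adapt to the data or vary with location.

## Appendix A. Proofs of Lemmas 2–4

Distances in this appendix are rescaled unless they involve $x_i$ or $\hat x_i$. Consider a Poisson process of intensity $\mu$, with points joined when their distance is at most $r$. We use three published facts.

**(F1)** If $\mu r^p<\lambda_c$, the component of a point added at the origin has a diameter with an exponential tail (Ziesche, 2018, Theorem 3.1).

**(F2)** Let $\mu r^p>\lambda_c$ and $0<\varepsilon<1/2$. With probability tending to one as $L\to\infty$, the graph induced on $[0,L]^p$ has exactly one component of diameter at least $\varepsilon L$, and its diameter is at least $L/2$ (Penrose and Pisztora, 1996; see also Penrose, 2003, Chapter 10).

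**(F3)** A subset $T$ of the grid $[N]^p$ with edge boundary $\partial T$ satisfies $\min\{|T|,|T^c|\}\le|\partial T|^{p/(p-1)}$ (Bollobás and Leader, 1991).

We also use the usual coupling. Stopping the sequence $x_1,x_2,\dots$ at Poisson times gives nested Poisson processes, of intensities $(1\pm\varepsilon)nf$ in the original coordinates, which w.h.p. enclose the sample between them. By thinning or adding points, we can compare the sample with a homogeneous process on any region where $f$ is bounded strictly below or above by a constant.

### A.1 Removing small contours

**Lemma 5.** *There is $\pi_0=\pi_0(p)>0$ with the following property. Let each site of $[N]^p$ be bad with probability at most $\pi_0$, independently within each residue class modulo $3$. Call an edge good if neither endpoint is bad. With probability tending to one as $N\to\infty$, for every $T\subset[N]^p$ there is a set $T'$ such that*

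1. *$|\partial T'|$ is at most twice the number of good edges in $\partial T$;*
2. *every site of $T\triangle T'$ is within $C\log^2N$ of an edge of $\partial T$.*

*Proof.* Call two edges linked if they lie on a common unit square. There are at most $pN^pC^m$ sets of $m$ edges that are connected under this relation. If fewer than half of the edges of such a set are good, then at least $m/(4p3^p)$ of its endpoints are bad and lie in one residue class. This has probability at most $4^m\pi_0^{m/(4p3^p)}$. For small $\pi_0$, a union bound shows that, with probability tending to one, every connected set of at least $\log N$ edges is at least half good.

Split $\partial T$ into its connected components, called contours. Each unit square contains an even number of edges of $\partial T$, all in one contour. Unit squares generate the cycle space of the grid, so each contour $\mathcal C$ meets every cycle evenly. Hence $\mathcal C=\partial T_{\mathcal C}$ for a set $T_{\mathcal C}$, and by (F3) we may take $|T_{\mathcal C}|\le|\mathcal C|^2$.

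Let $T'$ be the symmetric difference of $T$ and all the $T_{\mathcal C}$ with $|\mathcal C|<\log N$. Then $\partial T'$ is the union of the other contours, which gives the first claim. Every site of $T_{\mathcal C}$ is within $|T_{\mathcal C}|$ steps of $\mathcal C$, which gives the second. $\square$

### A.2 Proof of Lemma 2

Choose $\lambda<\lambda'<\mu<\min_Qf$ and put $r=(\lambda_c/\lambda')^{1/p}$, so that $\mu r^p>\lambda_c$. On a slightly larger cube, the sample w.h.p. contains a Poisson process of rescaled intensity $\mu$.

Divide the rescaled cube $Q$ into equal cells of side $L'\in[L,2L]$. Call a cell *good* if the Poisson graph in it has a component of diameter at least $L'/2$, and the graph in the concentric cube of side $3L'$ has only one such component. By (F2), Lemma 5 applies if $L$ is a large constant.

Give each good cell a representative in a component of the first kind. The representatives of adjacent good cells are then joined by a path with steps of length at most $r$, inside the enlarged cube of either cell. Represent each bad cell by the sample point nearest its center.

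Let $\Lambda=C_1(\log n)^{1/p}$ with $C_1$ large, and let $N_z$ be the number of sample points in cell $z$. By union bounds and Markov's inequality, w.h.p. every cell center is within $\Lambda$ of a sample point, and
$$\max_zN_z\le\log n,\qquad\sum_zN_z^{2p}\le bn.$$

Fix $S$ with $V_Q(S)>0$, and put
$$W=\operatorname{cut}(S),\qquad Z=\gamma_{\lambda'}W/n=n^{1/p-1}e^{br^\alpha}W.$$
We claim that
$$V_Q(S)\le CbZ^q.\tag{A.1}$$
This proves the lemma, since $b(\gamma_{\lambda'}/\gamma_\lambda)^q\to0$. We may assume $Z\le1$. Let $T$ be the set of cells whose representative is in $S$, and take $T'$ from Lemma 5.

Each good edge of $\partial T$ yields a pair at distance at most $r$ that is separated by $S$. Each pair arises boundedly often, so $|\partial T'|\le Ce^{br^\alpha}W$. By (F3), either $T'$ or its complement has at most $CnZ^{p/(p-1)}$ cells. By Hölder's inequality, the number of points in these cells is at most
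$$(bn)^{1/(2p)}\big(CnZ^{p/(p-1)}\big)^{1-1/(2p)}\le CbnZ^q.\tag{A.2}$$

It remains to count the *mismatched* points, whose membership in $S$ disagrees with the membership of their cell in $T'$. Call a pair *short* if $S$ separates it and its distance is at most $3\Lambda$. By (W), a short pair has affinity $n^{-o(1)}$. There are therefore at most $n^{o(1)}W$ short pairs.

The two representatives at an edge of $\partial T$ form a short pair. So do a point and the representative of its cell, if $S$ separates them. Hence every mismatched point is within $C\log^2n$ of a short pair, and there are at most $n^{o(1)}W$ mismatched points.

Since $V_Q(S)>0$, the same two observations show that a short pair exists. Thus $W\ge n^{-o(1)}$ and $Z\ge1/n$. The number of mismatched points is consequently at most
$$n^{1-1/p+o(1)}Z\le n\cdot n^{-1/(2p)}Z\le nZ^q.$$
Adding this to (A.2) proves (A.1). $\square$

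### A.3 Proof of Lemma 3

Choose a bounded open set $O\supset K$ and numbers with $\sup_Of<\mu<\lambda'<\lambda$. Put $r=(\lambda_c/\lambda')^{1/p}$, so that $\mu r^p<\lambda_c$. Join the sample points in $O$ when their distance is at most $r$. Let $\hat x_i$ be the mean of the component of $x_i$, and let $d_i$ be the diameter of that component. For points outside $O$, put $\hat x_i=x_i$ and $d_i=0$.

Let $s=4p+2$, so that $1-1/s=(1+\theta)/q$. Put $k_{ij}=e^{-\|y_i-y_j\|^\alpha/2}$ and $D_i=\sum_jk_{ij}\ge1$. Then w.h.p.
$$\sum_i\big(d_i^{4s}+D_i^{4s}\big)\le bn.\tag{A.3}$$
Indeed, the sample in $O$ is w.h.p. contained in a Poisson process of intensity $\mu$. For that process, the sum corresponding to $\sum_i d_i^{4s}$ has expectation $O(n)$, by (F1) and the Mecke formula. Given $x_i$, the variable $D_i$ is a sum of independent $[0,1]$-valued variables with bounded total mean, so all its moments are bounded. Markov's inequality and $b\to\infty$ give (A.3).

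In particular $\max_id_i\le n^{1/(2p)}$, which is the required bound on $\|\hat x_i-x_i\|$.

If $i\in I(K)$ and $\hat x_i\ne\hat x_j$, then $\|y_i-y_j\|>r$ for large $n$. In that case $w_{ij}\le e^{-(b-1)r^\alpha}e^{-\|y_i-y_j\|^\alpha}$. Also $n^{1/p}\|\hat x_i-\hat x_j\|\le\|y_i-y_j\|+d_i+d_j$. Hence
$$n^{1/p}\sum_jw_{ij}\|\hat x_i-\hat x_j\|\le Ce^{-bH(\lambda')}m_i,\qquad m_i=\sum_jk_{ij}(1+d_i+d_j).$$
By Jensen's inequality,
$$m_i^s\le D_i^{s-1}\sum_jk_{ij}(1+d_i+d_j)^s\le C\sum_jk_{ij}\big(D_i^{2s}+d_i^{2s}+d_j^{2s}\big).$$
Summing over $i$, and using the symmetry of $k_{ij}$ and (A.3), gives
$$\sum_im_i^s\le C\sum_iD_i(D_i^{2s}+d_i^{2s})\le Cbn.$$
Hölder's inequality now gives $\sum_{i\in U}m_i\le Cbn(|U|/n)^{1-1/s}$. The lemma follows because $be^{-b(H(\lambda')-H(\lambda))}\to0$. $\square$

### A.4 Proof of Lemma 4

On the cube, the sample w.h.p. contains a Poisson process of rescaled intensity $\lambda/2$. Divide the cube into $N^p$ equal cells of side between $L$ and $2L$, and note that $N\to\infty$. Call a cell good if it contains at least $\lambda L^p/4$ Poisson points. Lemma 5 applies when $L_0$ is large.

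Let $T$ consist of the cells that are contained in $B$ or have a strict majority of their sample points in $S$. No cell contained in $B'$ belongs to $T$. Since $\log^2N=o(N)$, the set $T'$ of Lemma 5 agrees with $T$ on the concentric balls of half the radius.

By (F3), $\partial T$ therefore has at least $c(\rho n^{1/p}/L)^{p-1}$ good edges. Across each of them, $S$ separates at least $(\lambda L^p/8)^2$ pairs at distance at most $CL$. These pairs are different for different edges, and summing their affinities gives the bound. $\square$
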